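# A Short Proof of Jiang's Limit Theorems for Eigenvalues of Sample Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R_n$ be the sample correlation matrix of the $n\times p$ corner of an infinite array of i.i.d. non-degenerate complex random variables. For $n/p\to\gamma\in(0,\infty)$, Jiang (2004) found the almost sure limit of its largest eigenvalue under a finite fourth moment, and proved the Marčenko–Pastur law under a finite variance. He also obtained a semi-circular law for $p/n\to0$. His proofs rest on the corresponding theorems for sample covariance matrices. We give short proofs that assume no random matrix limit theorem. The main step is a rank-one inequality for an optimized barrier function, which treats both ends of the spectrum at once. Our proof of the semi-circular law needs only a finite variance, $p/n\to0$ and $p/\log n\to\infty$.

*AMS subject classification.* 60B20, 60F15, 62H20.

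*Keywords and phrases.* Sample correlation matrix, extreme eigenvalues, barrier method, Marčenko–Pastur law, semi-circular law.

## 1 Introduction

To test whether $p$ variates with unknown means and variances are uncorrelated, one may examine the eigenvalues of their sample correlation matrix. When $p$ is comparable to the sample size $n$, these eigenvalues spread over an interval even if the variates are independent. Jiang (2004) determined their limiting distribution and the limit of the largest one. Our purpose is to prove his theorems directly.

We begin with the statements. Let $\{\xi,x_{ij};\,i,j\ge1\}$ be i.i.d. non-degenerate complex random variables. For $p=p_n$, let $X=(x_{ij})_{i\le n,\,j\le p}$, with columns $x_1,\dots,x_p$. Given an orthogonal projection $Q$ on $\mathbb C^n$, put

$$
y_j=\frac{Qx_j}{\|Qx_j\|},\qquad Y=(y_1,\dots,y_p),\qquad R=Y^*Y. \tag{1.1}
$$

With $\mathbf 1=(1,\dots,1)^T$, the choice $Q=I-\mathbf 1\mathbf 1^*/n$ gives the Pearson correlation matrix $R_n$. The choice $Q=I$ gives its uncentered version $\tilde R_n$.

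For a Hermitian matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and $F^A$ their empirical distribution. For $\gamma>0$, set

$$
a=(1-\gamma^{-1/2})^2,\qquad b=(1+\gamma^{-1/2})^2 .
$$

The main theorem concerns the extreme eigenvalues.

**Theorem 1.1** (Jiang, 2004). *Let $n/p\to\gamma\in(0,\infty)$ and $E|\xi|^4<\infty$. Then:*

*(i) $\lambda_1(R_n)\to b$ a.s.;*

*(ii) if also $E\xi=0$, then $\lambda_1(\tilde R_n)\to b$ a.s. and $\lambda_{\min(n,p)}(\tilde R_n)\to a$ a.s.*

The other two theorems describe the whole spectrum.

**Theorem 1.2** (Jiang, 2004). *Let $n/p\to\gamma\in(0,\infty)$ and $E|\xi|^2<\infty$. With probability one, $F^{R_n}$ tends weakly to the Marčenko–Pastur law, which has density $\frac{\gamma}{2\pi x}\sqrt{(b-x)(x-a)}$ on $(a,b)$ and mass $(1-\gamma)^+$ at $0$. If $E\xi=0$, so does $F^{\tilde R_n}$.*

Put $T_n=\frac12\sqrt{n/p}\,(R_n-I)$ and $\tilde T_n=\frac12\sqrt{n/p}\,(\tilde R_n-I)$.

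**Theorem 1.3.** *Let $p/n\to0$, $p/\log n\to\infty$ and $E|\xi|^2<\infty$. With probability one, $F^{T_n}$ tends weakly to the semi-circular law, which has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. If $E\xi=0$, so does $F^{\tilde T_n}$.*

Jiang proved Theorem 1.3 under the stronger conditions $E|\xi|^4<\infty$ and $p/\sqrt n\to\infty$.

**Remark 1.** Jiang's method is to compare $R$ with $X^*X/n$ and then quote the limit theorems for that matrix. Heiny and Mikosch (2018) present the comparison for Theorem 1.1(ii) in a few lines. Heiny (2022) develops it further, including the case $p/n\to0$, for real entries with four moments. On this route the difficulty of Theorem 1.1 lies in the results of Yin, Bai and Krishnaiah (1988) and Bai and Yin (1993), which are proved by counting graphs in traces of growing powers. We keep the comparison as our last step. What we simplify is the work that precedes it.

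**Remark 2.** The closest earlier argument is that of Chafaï and Tikhomirov (2018). They obtain both covariance limits, in probability and for real entries, by the barrier method of Batson, Spielman and Srivastava (2012), as randomized by Srivastava and Vershynin (2013). The preprint arXiv:2612.40048 uses the method for sub-Gaussian tail bounds. One adds rank-one terms successively and shifts a barrier to keep it outside the spectrum. Chafaï and Tikhomirov construct and estimate upper shifts, lower shifts and additional "regularity shifts" over about a dozen pages.

Here no shifts are constructed. The barrier is the maximizer in (2.5) below. Its first-order condition supplies the required regularity, and one application of the Sherman–Morrison formula handles both edges. Choosing a barrier by optimization is related to the regularized largest eigenvalue of Allen-Zhu, Liao and Orecchia (2015). A different approach to sharp edge bounds goes through general Gaussian comparison theorems; see Brailovskaya and van Handel (2024) and, for the upper edge, Tropp (2026).

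**Remark 3.** Jiang left the lower edge of the Pearson matrix open, and Xiao and Zhou (2010) settled it. Li et al. (2026) study the extreme eigenvalues without a fourth moment. We do not treat these questions.

Theorems 1.2 and 1.3 come from a single Stieltjes transform computation. This is the standard method, in the spirit of Bai and Zhou (2008) and Yaskov (2016). We apply it directly to $\sqrt{n/p}\,(R-I)$, so that only one column norm has to be estimated and the two regimes need not be separated. Section 2 contains the proofs.

## 2 Proofs

Replacing $\xi$ by $c_1\xi+c_2$, with $c_1\ne0$, does not change $R_n$. When $c_2=0$ it does not change $\tilde R_n$. We therefore assume

$$
E\xi=0,\qquad E|\xi|^2=1,
$$

and treat the two choices of $Q$ together. If $Qx_j=0$, we set $y_j=(1,-1,0,\dots,0)^T/\sqrt2$. This requires a constant column, an event of exponentially small probability, so almost surely the convention is used for only finitely many $n$.

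We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values, and $\|Z\|_q=(E|Z|^q)^{1/q}$. Constants $C$ do not depend on $n$. Besides elementary linear algebra and probability, we use the following facts.

* **Burkholder's inequality** (Burkholder, 1973, combined with Minkowski's inequality). For complex martingale differences $Z_k$ and $q\ge2$,
$$
\Big\|\sum_kZ_k\Big\|_q^2\le C_q\sum_k\|Z_k\|_q^2. \tag{2.1}
$$
* **Bounded differences** (McDiarmid, 1989). If a real function $Z$ of $p$ independent arguments changes by at most $c$ when one argument is changed, then $P(|Z-EZ|>\epsilon)\le2e^{-2\epsilon^2/(pc^2)}$.
* **Stieltjes continuity** (Geronimo and Hill, 2003). Let $\nu_n,\nu$ be probability measures on $\mathbb R$. If $\int(x-z)^{-1}d\nu_n\to\int(x-z)^{-1}d\nu$ on a set with an accumulation point in the open upper half-plane, then $\nu_n\to\nu$ weakly.

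One truncation serves all three theorems. Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $\xi 1\{|\xi|\le p^{1/5}\}$, and put

$$
\hat\xi=\big(\xi1\{|\xi|\le p^{1/5}\}-\mu_n\big)/\sigma_n .
$$

Apply the same map to each entry to obtain $\hat X$ and $\hat x_j$. Since $p\to\infty$, we have $\mu_n\to0$, $\sigma_n\to1$ and $\|\hat\xi-\xi\|_2\to0$. We take $n$ so large that $|\hat\xi|\le2p^{1/5}$.

The first lemma is a form of the inequality of Whittle (1960).

**Lemma 2.1.** *Let $w$ be a vector of independent copies of $\hat\xi$, and let $M$ be a deterministic square matrix of the same dimension. For $q\ge2$,*

$$
\|w^*Mw-\operatorname{tr}M\|_q\le C_q\,p^{2/5}\|M\|_{\rm HS}. \tag{2.2}
$$

*Proof.* The variable on the left is the sum of the martingale differences

$$
Z_i=M_{ii}(|w_i|^2-1)+\bar w_i\sum_{j<i}M_{ij}w_j+w_i\sum_{j<i}M_{ji}\bar w_j .
$$

Applying (2.1) to the inner sums gives $\|Z_i\|_q^2\le C_qp^{4/5}\sum_{j\le i}(|M_{ij}|^2+|M_{ji}|^2)$. Now apply (2.1) to $\sum_iZ_i$. ∎

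To pass from moments to almost sure convergence, we use the following observation. For a family of $O(n)$ random variables $Z_{n,k}$,

$$
\max_k\|Z_{n,k}\|_{30}\le Cn^{-1/10}\quad\text{implies}\quad\max_k|Z_{n,k}|\to0\ \text{ a.s.} \tag{2.3}
$$

Indeed, Markov's inequality and a union bound give $P(\max_k|Z_{n,k}|>\epsilon)=O(n^{-2})$.

Two more lemmas are needed for Theorem 1.1. The next one is the only place where the fourth moment enters.

**Lemma 2.2.** *If $n/p\to\gamma\in(0,\infty)$ and $E|\xi|^4<\infty$, then $\|X-\sigma_n\hat X\|=o(\sqrt n)$ a.s.*

*Proof.* We have $X-\sigma_n\hat X=B+\mu_nJ$, where $B_{ij}=x_{ij}1\{|x_{ij}|>p^{1/5}\}$ and $J$ is the $n\times p$ matrix of ones. Since $E\xi=0$,

$$
|\mu_n|\le E|B_{11}|\le p^{-3/5}E|\xi|^4. \tag{2.4}
$$

Thus $\|\mu_nJ\|=O(n^{2/5})$. Next, for every $\epsilon>0$,

$$
\sum_{i,j\ge1}P\big(|x_{ij}|^2>\epsilon\max(i,j)\big)\le\sum_{k\ge1}2kP(|\xi|^2>\epsilon k)<\infty .
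$$

By the Borel–Cantelli lemma, $\max_{i,j}|B_{ij}|=o(\sqrt n)$ a.s.

Fix $\delta>0$ and put $\zeta_{ij}=\min\{1,|B_{ij}|/(\delta\sqrt n)\}$. By (2.4), $E\zeta_{ij}\le Cn^{-11/10}$. Convexity gives $n^{\zeta/10}\le1+n^{1/10}\zeta$ for $0\le\zeta\le1$, so $En^{\zeta_{ij}/10}\le1+C/n$. The sum $S$ of the $\zeta_{ij}$ along any one row or column therefore satisfies

$$
P(S>30)\le n^{-3}En^{S/10}\le n^{-3}(1+C/n)^{n+p}=O(n^{-3}).
$$

Almost surely, for large $n$, all $n+p$ such sums are at most $30$, and $|B_{ij}|=\delta\sqrt n\,\zeta_{ij}$ for all $i,j$. The operator norm of a matrix is at most the largest of its absolute row and column sums. Hence $\|B\|\le30\delta\sqrt n$ eventually. Let $\delta\downarrow0$ along a sequence. ∎

We now define the barrier function. Fix $t,L>0$. For a $d\times d$ Hermitian matrix $A$, let

$$
\Phi(A)=\max_{u>\lambda_1(A)}\ e^{-Lu}\Big(t-\frac1d\operatorname{tr}(uI-A)^{-1}\Big). \tag{2.5}
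$$

With $G=(uI-A)^{-1}$, the derivative in $u$ is $e^{-Lu}$ times $d^{-1}\operatorname{tr}(G^2+LG)-Lt$. The latter expression decreases strictly from $+\infty$ to $-Lt$. So the maximizer is unique and depends continuously on $A$. The positive definite matrix $G=G(A)$ at the maximizer satisfies

$$
\frac1d\operatorname{tr}G^2=L\Big(t-\frac1d\operatorname{tr}G\Big). \tag{2.6}
$$

In particular, for every $A$,

$$
\frac1d\operatorname{tr}G<t,\qquad\|G\|_{\rm HS}^2\le Ltd,\qquad0<\Phi(A)\le te^{-L\lambda_1(A)}. \tag{2.7}
$$

**Lemma 2.3.** *Let $\theta\in\{1,-1\}$ and $\tau>0$ satisfy $\theta\tau<1$, and put $h=\theta/(1-\theta\tau)$. For $v\in\mathbb C^d$ and $G=G(A)$, set*

$$
\alpha=\frac{v^*Gv}{d},\qquad\beta=\frac{v^*G^2v}{\operatorname{tr}G^2}.
$$

*If $\alpha\le\tau$, then*

$$
\Phi\Big(A+\frac\theta d\,vv^*\Big)\ge\Phi(A)\Big(1-\frac{Lh\beta}{d}\Big).
$$

*Proof.* Let $u$ be the maximizer for $A$, and let $A'=A+\theta vv^*/d$. Since $\theta\alpha<1$, the matrix

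$$
G^{1/2}(uI-A')G^{1/2}=I-\theta G^{1/2}vv^*G^{1/2}/d
$$

is positive definite. Hence $u>\lambda_1(A')$. By the Sherman–Morrison formula,

$$
\frac1d\operatorname{tr}(uI-A')^{-1}-\frac1d\operatorname{tr}G
=\frac{\theta}{1-\theta\alpha}\cdot\frac\beta d\cdot\frac{\operatorname{tr}G^2}{d}
\le\frac{Lh\beta}{d}\Big(t-\frac1d\operatorname{tr}G\Big).
$$

The inequality uses (2.6) and the fact that $\theta/(1-\theta\alpha)$ increases with $\alpha$ for either sign of $\theta$. Now use this same $u$ in the definition of $\Phi(A')$. ∎

**Proof of Theorem 1.1.** Let $d=\min(n,p)$ and $N=\max(n,p)$, so that $N/d\to\kappa=\max(\gamma,1/\gamma)$. We first show that

$$
\limsup_{n\to\infty}\frac{s_1(\hat X)^2}{n}\le b,\qquad\liminf_{n\to\infty}\frac{s_d(\hat X)^2}{n}\ge a\qquad\text{a.s.} \tag{2.8}
$$

Take $\theta=1$ for the first inequality and $\theta=-1$ for the second. In the second case we may assume $\kappa>1$, since otherwise $a=0$.

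Let $v_1,\dots,v_N\in\mathbb C^d$ be the columns of $\hat X$ if $p\ge n$, and of $\hat X^T$ otherwise. Put

$$
A_k=\frac\theta d\sum_{j\le k}v_jv_j^*,\qquad0\le k\le N.
$$

Then $\lambda_1(A_N)$ equals $s_1(\hat X)^2/d$ for $\theta=1$, and $-s_d(\hat X)^2/d$ for $\theta=-1$.

Set $t=1/(\sqrt\kappa+\theta)$, so that $\theta t<1$. Fix $L>0$, $r>1/t$, and $\tau>t$ with $\theta\tau<1$. Let $G_k=G(A_{k-1})$, and let $\alpha_k,\beta_k$ be the quantities of Lemma 2.3 for $A_{k-1}$ and $v_k$.

Apply Lemma 2.1 to $v_k$, conditionally on $v_1,\dots,v_{k-1}$. By (2.7) and the inequality $\|G_k^2\|_{\rm HS}\le\operatorname{tr}G_k^2$,

$$
\big\|\alpha_k-d^{-1}\operatorname{tr}G_k\big\|_{30}\le Cn^{-1/10},\qquad\|\beta_k-1\|_{30}\le Cn^{2/5}.
$$

The $\beta_k-1$ are martingale differences, so (2.1) also gives $\|d^{-1}\sum_k(\beta_k-1)\|_{30}\le Cn^{-1/10}$. It follows from (2.3) and (2.7) that, almost surely,

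$$
\max_k\alpha_k\le\tau\ \text{ for large }n,\qquad\max_k\frac{\beta_k}{d}\to0,\qquad\sum_{k=1}^N\frac{\beta_k}{d}\to\kappa .
$$

Since $\beta_k\ge0$, we also have $\sum_k(\beta_k/d)^2\to0$. The factors $1-Lh\beta_k/d$ are eventually all positive, so Lemma 2.3 can be iterated:

$$
te^{-L\lambda_1(A_N)}\ge\Phi(A_N)\ge\Phi(0)\prod_{k=1}^N\Big(1-\frac{Lh\beta_k}{d}\Big)\ge e^{-Lr}\Big(t-\frac1r\Big)e^{-Lh\kappa+o(1)} .
$$

In the last step we bounded $\Phi(0)$ by taking $u=r$ in (2.5). Taking logarithms,

$$
\limsup_{n\to\infty}\lambda_1(A_N)\le r+\frac{\theta\kappa}{1-\theta\tau}+\frac1L\log\frac{t}{t-1/r}\qquad\text{a.s.}
$$

Let $L\to\infty$, and then $r\downarrow1/t$ and $\tau\downarrow t$, along sequences. The right side tends to

$$
\frac1t+\frac{\theta\kappa}{1-\theta t}=\theta(\sqrt\kappa+\theta)^2 .
$$

Since $d(\sqrt{N/d}\pm1)^2=(\sqrt n\pm\sqrt p)^2$, this proves (2.8). By Lemma 2.2 and the bound $|s_k(X)-\sigma_ns_k(\hat X)|\le\|X-\sigma_n\hat X\|$, (2.8) holds for $X$ as well.

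We pass to correlation matrices as in Jiang (2004). Lemma 2.1 with $M=Q/n$, together with (2.3), shows that $\|Q\hat x_j\|^2/n\to1$ uniformly in $j\le p$, almost surely. Lemma 2.2 gives the same for $\|Qx_j\|^2/n$. Thus, almost surely for large $n$,

$$
Y=n^{-1/2}QXD,\qquad\text{where }D=\operatorname{diag}\big(\sqrt n/\|Qx_j\|\big)\text{ and }\|D-I\|\to0 .
$$

For either $Q$ we have $s_1(Y)\le n^{-1/2}s_1(X)\|D\|$. For $Q=I$ we also have $s_d(Y)\ge n^{-1/2}s_d(X)/\|D^{-1}\|$. Hence $\limsup\lambda_1(R)\le b$ and $\liminf\lambda_d(\tilde R_n)\ge a$ a.s.

The reverse inequalities follow from Theorem 1.2, whose proof below uses none of the above except Lemma 2.1. Almost surely, for every $0<\epsilon<b-a$ and all large $n$, that theorem provides an eigenvalue of $R$ in $(b-\epsilon,b)$ and one in $(a,a+\epsilon)$. The latter is positive and $\operatorname{rank}R\le d$, so it is among the $d$ largest. Therefore $\liminf\lambda_1(R)\ge b$ and $\limsup\lambda_d(R)\le a$. ∎

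**Proof of Theorems 1.2 and 1.3.** In both theorems, $\rho_n:=\sqrt{p/n}\to\rho\in[0,\infty)$ and $p/\log n\to\infty$. Put $H=(R-I)/\rho_n$.

If $\rho>0$, let $\nu$ be the image of the Marčenko–Pastur law under $x\mapsto(x-1)/\rho$. If $\rho=0$, let $\nu$ be the image of the semi-circular law under $x\mapsto2x$. It suffices to prove that $F^H\to\nu$ weakly, almost surely.

The Stieltjes transform $S(w)$ of the Marčenko–Pastur law satisfies $\rho^2wS^2+(w+\rho^2-1)S+1=0$. That of the semi-circular law on $[-2,2]$ satisfies $S^2+wS+1=0$. These are evaluations of explicit integrals (Bai and Silverstein, 2010, Lemmas 3.11 and 2.11). In both cases, therefore, $m=m(z)=\int(x-z)^{-1}d\nu$ solves

$$
1+m\big(z+\rho+(1+\rho z)m\big)=0. \tag{2.9}
$$

Fix $z$ in the non-empty open set where $\eta:=\operatorname{Im}z>|1+\rho z|^{1/2}$. The product of the two roots of (2.9) has modulus greater than $\eta^{-2}$. So $m(z)$ is the only root of modulus at most $1/\eta$.

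Let $m_n=p^{-1}\operatorname{tr}(H-zI)^{-1}$. By Stieltjes continuity, applied to a countable dense set of such $z$, it is enough to show that $m_n\to m(z)$ a.s.

Write $Y=(y_1,Y_1)$ and

$$
H=\begin{pmatrix}0&f^*\\ f&H_1\end{pmatrix},\qquad f=\frac{Y_1^*y_1}{\rho_n},\qquad\Gamma=(H_1-zI)^{-1}.
$$

Let $g$ be the $(1,1)$ entry of $(H-zI)^{-1}$. Block inversion gives

$$
g=-\frac1{z+f^*\Gamma f},\qquad p\,m_n-\operatorname{tr}\Gamma=g\,(1+f^*\Gamma^2f). \tag{2.10}
$$

Since $|1/g|\ge\operatorname{Im}(z+f^*\Gamma f)=\eta(1+\|\Gamma f\|^2)$ and $|f^*\Gamma^2f|\le\|\Gamma f\|^2$, we obtain

$$
|g|\le1/\eta,\qquad|p\,m_n-\operatorname{tr}\Gamma|\le1/\eta. \tag{2.11}
$$

The matrix $\Gamma$ does not involve $x_1$. By (2.11) and symmetry, changing any one column of $X$ changes $m_n$ by at most $2/(p\eta)$. The bounded differences inequality, applied to real and imaginary parts, yields

$$
P(|m_n-Em_n|>\epsilon)\le4e^{-\epsilon^2\eta^2p/8}.
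$$

This is summable in $n$, so $m_n-Em_n\to0$ a.s.

It remains to find the limit of $Em_n$. Since $QY_1=Y_1$, whenever $Qx_1\ne0$ we have

$$
f^*\Gamma f=\frac{n}{\|Qx_1\|^2}\,x_1^*Mx_1,\qquad M=\frac1pY_1\Gamma Y_1^* . \tag{2.12}
$$

The factor $n/\|Qx_1\|^2$ tends to $1$ by the law of large numbers, and $M$ is independent of $x_1$.

Let $\phi_k$ be an orthonormal eigenbasis of $H_1$, with eigenvalues $\ell_k$. As $Y_1^*Y_1=I+\rho_nH_1$, the vectors $Y_1\phi_k$ are orthogonal, with squared lengths $1+\rho_n\ell_k$. Normalizing the nonzero ones to unit vectors $\psi_k$, we get

$$
M=\sum_k\omega_k\psi_k\psi_k^*,\qquad\omega_k=\frac{1+\rho_n\ell_k}{p(\ell_k-z)}=\frac1p\Big(\rho_n+\frac{1+\rho_nz}{\ell_k-z}\Big),
$$

where the omitted indices have $\omega_k=0$. Thus $\sum_k|\omega_k|\le C$ and $\|M\|_{\rm HS}\le Cp^{-1/2}$. Summing over all $p-1$ indices and using (2.11),

$$
\operatorname{tr}M=\rho_n+(1+\rho_nz)m_n+O(1/p). \tag{2.13}
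$$

For any fixed unit vector $\psi$, the Cauchy–Schwarz inequality gives

$$
E\big||\psi^*x_1|^2-|\psi^*\hat x_1|^2\big|\le2\|\psi^*(x_1-\hat x_1)\|_2=2\|\xi-\hat\xi\|_2 .
$$

Condition on $Y_1$, replace $x_1$ by $\hat x_1$, and apply Lemma 2.1 with $q=2$. This gives

$$
E|x_1^*Mx_1-\operatorname{tr}M|\le C\|\xi-\hat\xi\|_2+Cp^{-1/10}\to0 .
$$

Together with (2.12), (2.13) and $m_n-Em_n\to0$, this shows that

$$
\Delta_n:=f^*\Gamma f-\rho-(1+\rho z)Em_n\to0\quad\text{in probability.}
$$

By (2.10),

$$
1+g\big(z+\rho+(1+\rho z)Em_n\big)=-g\Delta_n .
$$

The left side is uniformly bounded and the right side tends to $0$ in probability, so the expectation tends to $0$. Since the columns are exchangeable, $Eg=Em_n$. Every limit point of $Em_n$ therefore solves (2.9) and has modulus at most $1/\eta$. Hence $Em_n\to m(z)$, and so $m_n\to m(z)$ a.s. ∎
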